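# Adaptive recursive estimation of the copula density and its cost in memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies one-pass estimation of a copula density at an interior point, from $n$ i.i.d. observations with unknown continuous marginals. The Hölder smoothness is described by $m$ unknown exponents, which range over a compact set with non-empty interior and are at least $1/2$ if $m\ge2$. Only $S$ registers are kept, where $S$ exceeds a fixed constant and each register holds an observed value or $O(\log n)$ bits. We prove that the optimal adaptive rate in mean square is the usual nonparametric rate with $n$ divided by $\log n+(\log n)^m/S$. Thus one bandwidth can be selected in constant memory with no loss of rate, whereas two cannot.

*Keywords:* Adaptive estimation; Bandwidth selection; Copula density; Memory lower bounds; Recursive methods

## 1. Introduction

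The dependence structure of a random vector $\mathbf X=(X_1,\dots,X_d)^\top$, $d\ge2$, with continuous marginals $F_1,\dots,F_d$ is described by its copula $C$, the distribution function of $(F_1(X_1),\dots,F_d(X_d))$. Camirand Lemyre and Decrouez (2021) showed that $C(\mathbf u)$ can be estimated from i.i.d. copies $\mathbf X_1,\dots,\mathbf X_n$ by a recursion that keeps a fixed number of quantities. They asked for an extension to the copula density $c$, and for a data-driven choice of the tuning parameters. The difficulty, as they noted, is that this choice must itself be recursive. We answer both questions for $c(\mathbf u)$ at a fixed point $\mathbf u\in(0,1)^d$.

Suppose that $c$ has Hölder smoothness $s_{g(j)}$ in its $j$th variable, where $g$ is a known map of $\{1,\dots,d\}$ onto $\{1,\dots,m\}$ and $\mathbf s=(s_1,\dots,s_m)$ is unknown. Then $m$ is the number of bandwidths to be selected. The isotropic case is $m=1$, and $m=d$ gives each coordinate its own bandwidth. Put

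$$\rho(\mathbf s,\lambda)\equiv(\lambda/n)^{\beta(\mathbf s)},\qquad \beta(\mathbf s)^{-1}\equiv2+\sum_{j=1}^d s_{g(j)}^{-1}.$$

In classical pointwise estimation, the minimax rate is $\rho(\mathbf s,1)$ when $\mathbf s$ is known. Not knowing $\mathbf s$ raises the root mean square error to $\rho(\mathbf s,\log n)$ for every $m$; see Lepski (1990), Brown and Low (1996), Klutchnikoff (2014) and Rebelles (2015). The rules that attain this rate compare about $(\log n)^m$ candidate estimators, each computed from the whole sample.

We show that with $S$ registers the price of adaptation becomes

$$\lambda\asymp\log n+(\log n)^m/S. \tag{1.1}$$

The upper bound is attained by an estimator that uses only comparisons between observations. It requires $S$ to exceed a constant, and the exponents to be at least $1/2$ when $m\ge2$. The lower bound holds for every one-pass procedure with $S$ registers, even if the marginals are known. The two bounds differ only by a constant factor. We also obtain the optimal rate in probability, for which the first term of (1.1) is replaced by $\log\log n$.

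Recursive density estimators with known smoothness were studied by Hall and Patil (1994) and Mokkadem et al. (2009). Comte and Marie (2020) and Zhang and Lei (2023) tune recursive estimators by comparing a family of candidates, and Autin et al. (2010) estimate copula densities adaptively from the full sample. Quan and Lin (2022) determine the memory needed to estimate a whole regression function, and Cai and Wei (2022) the communication needed to adapt in a distributed setting. To our knowledge, neither adaptation in constant memory nor the trade-off (1.1) was known.

Our estimator combines tensor-product thresholding (Neumann, 2000), the quantile search of Guha and McGregor (2009), and open-ended sequential tests used as in Robbins (1970) and Lai et al. (2011). The lower bound is related to the problem of finding one biased coordinate among many (Shamir, 2014; Dagan and Shamir, 2018). The bounds known for that problem fall short of (1.1) by a factor $\log n$. We recover this factor by counting information over dyadic time scales, an idea due to Braverman et al. (2020); see also Braverman and Zamir (2025). Wu et al. (2026) find a related logarithmic cost in streaming mean estimation.

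## 2. Definition of the recursive estimator of the copula density

An *$S$-register estimator* reads $\mathbf X_1,\dots,\mathbf X_n$ once. Between observations it keeps $S$ registers, each holding either an integer in $[-n^4,n^4]$ or one coordinate of a past observation. When $\mathbf X_t$ arrives, each register receives an integer, a coordinate of $\mathbf X_t$, or a coordinate currently stored. This choice may be any measurable function of $n$, $t$, the registers, $\mathbf X_t$ and an independent random seed. The estimate is a function of the final registers and the seed. The definition covers every recursion computed with $O(\log n)$ digits, and $S=dn$ imposes no restriction at all.

We now construct our estimator. Put $\ell\equiv\log n$, choose $\tau\in[\log\ell,\ell]$, and let $\lambda\equiv\tau+\ell^m/S$.

*Quantile search.* The inputs are a coordinate $j$, an anchor $x_0$ (a stored value or $-\infty$), a mass $v$ and a tolerance $\delta\le v$. Start from the bracket $(x_0,\infty)$ and repeat the following round. Wait for an observation whose $j$th coordinate $x$ lies in the bracket. Compute the proportion $\hat p$ of the next $\lceil400v\delta^{-2}\ell\rceil$ observations whose $j$th coordinate lies in $(x_0,x]$. If $|\hat p-v|\le\delta/2$, return $x$. Otherwise make $x$ the lower end of the bracket if $\hat p<v$, and the upper end if $\hat p>v$.

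*Kernel coefficients.* Fix an integer $r\ge1$. Let $K$ vanish outside $(0,r]$, be constant on each interval $(i-1,i]$, and satisfy $\int K=1$ and $\int x^aK(x)\,dx=0$ for $1\le a<r$. These linear equations have a unique solution, with rational values, because a non-zero polynomial of degree less than $r$ cannot integrate to zero on $r$ disjoint intervals.

Put $K_k(x)\equiv2^kK(2^kx)$ and $k_*\equiv\lceil(m+5)\log_2\ell\rceil$. For $\mathbf k\in\{k_*,k_*+1,\dots\}^m$, define

$$\Delta_{\mathbf k}(\mathbf x)\equiv\prod_{a=1}^m\Big\{\prod_{j:g(j)=a}K_{k_a}(x_j)-\mathbf 1(k_a>k_*)\prod_{j:g(j)=a}K_{k_a-1}(x_j)\Big\},$$

$$|\mathbf k|\equiv\sum_{j=1}^dk_{g(j)},\qquad\zeta_{\mathbf k}\equiv(\lambda2^{|\mathbf k|}/n)^{1/2},\qquad\mathcal L\equiv\{\mathbf k:\zeta_{\mathbf k}\le1\}.$$

A *layer* is a set of indices of $\mathcal L$ with a common value of $|\mathbf k|$. The function $\Delta_{\mathbf k}$ is supported by, and constant on, the cells of the grid whose nodes on axis $j$ are $i2^{-k_{g(j)}}$, $0\le i\le2r$.

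Given a stored centre $(x_{1,0},\dots,x_{d,0})$, to *set up* $\mathbf k$ is to spend $n_1\equiv\lfloor n/\ell^{m+2}\rfloor$ observations on $2rd$ simultaneous searches. For $1\le i\le 2r$, the node $x_{j,i}$ is sought with anchor $x_{j,0}$, mass $i2^{-k_{g(j)}}$ and tolerance $\lambda^{-1/2}\zeta_{\mathbf k}2^{-k_{g(j)}}$. Then $Z_{\mathbf k}(\mathbf X)$ denotes the value of $\Delta_{\mathbf k}$ on the cell $(i_1,\dots,i_d)$ if $\mathbf X\in\prod_j(x_{j,i_j-1},x_{j,i_j}]$, and zero if $\mathbf X$ is in no such cell.

The procedure has three stages. It involves constants $S_0$ and $A_0$, which depend only on $d$ and $r$.

*Stage 1 (first quarter of the sample).* Spend $\lfloor n/16\rfloor$ observations searching for each $x_{j,0}$, with anchor $-\infty$, mass $u_j$ and tolerance $\delta_0\equiv n^{-1/2}\ell^2$. Set up $\mathbf k=(k_*,\dots,k_*)$, and let $\hat D$ be the mean of $Z_{\mathbf k}$ over $\lfloor n/8\rfloor$ observations. Put $\Lambda\equiv\lceil|\hat D|\rceil+2$ and $A\equiv A_0\Lambda$.

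*Stage 2 (second quarter).* List $\mathcal L$ in non-increasing order of $|\mathbf k|$. Deal the list cyclically to $J\equiv\min(\lfloor S/S_0\rfloor,\#\mathcal L)$ *lanes*, which read the stream in parallel. Put $J_1\equiv\lceil\#\mathcal L/J\rceil$ and $N\equiv\lfloor n/\{8(J_1+\lambda)\}\rfloor$.

A lane sets up its current index $\mathbf k$ and reads blocks of $N$ observations. After each block, it computes the mean $\bar Z$ of $Z_{\mathbf k}$ over all the blocks read for this index. As soon as $|\bar Z|\le2A\zeta_{\mathbf k}$, the index is *cleared* and the lane moves to its next index. When the stage ends, let $\hat\nu$ be the largest value of $|\mathbf k|$ among the indices not cleared.

*Stage 3 (second half).* Let $J_2$ be the size of the largest layer divided by $J$, rounded up. For $i=0,1,\dots$, share the layer $|\mathbf k|=\hat\nu-i$ evenly among the lanes. For each of its indices, set up $\mathbf k$ and compute the mean $\bar Z$ of $Z_{\mathbf k}$ over $N_i\equiv\lfloor n/\{8J_2(1+i)^2\}\rfloor$ observations. Add $\bar Z$ to a running total if

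$$|\bar Z|>2A(1+i)^2\zeta_{\mathbf k}.$$

The estimator $\hat c_n$ is this total, truncated to $[0,\Lambda]$. We put $\hat c_n=0$ if every index was cleared, or if some search failed to return in its allotted time.

For large $n$, Stage 3 ends in time, since a lane uses at most $n\pi^2/48+n_1\#\mathcal L<n/2$ observations. A lane stores one index, its nodes, the states of its searches and a few counters. Sums of $Z_{\mathbf k}$ are bounded multiples of a fixed rational number times $2^{|\mathbf k|}$, so they can be held as integers. The running total is rounded to a multiple of $n^{-2}$ at each addition. Hence $\hat c_n$ is an $S$-register estimator for all $S\ge S_0$, if $S_0$ is large enough. Apart from the bookkeeping at a change of index, each observation costs $O(S)$ operations.

Stage 2 is where memory is saved. A negligible coefficient is cleared after a bounded number of blocks on average, whereas a large one tends to hold its lane until the stage ends. Only one layer has to be identified, so the time that Stage 2 spends on a large coefficient is not needed elsewhere.

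## 3. Rates of convergence

Fix $L>1$ and a closed cube $\mathcal U\subset(0,1)^d$ centred at $\mathbf u$. We use the following conditions.

($\mathcal D$) The marginals are continuous and $C$ has a density $c$ on $\mathcal U$. For each $j$, put $q_j=\lceil s_{g(j)}\rceil-1$. As a function of its $j$th variable, the others being fixed, $c$ and its first $q_j$ derivatives are bounded by $L$. The $q_j$th derivative is Hölder with exponent $s_{g(j)}-q_j$ and constant $L$.

($\mathcal S$) The set $\Theta\subset(0,r]^m$ is compact and has non-empty interior. If $m\ge2$, then $\Theta\subset[1/2,r]^m$.

Let $\mathcal P(\mathbf s)$ be the set of distributions satisfying ($\mathcal D$). The condition is local, so it holds, for a suitable $L$, for the Gaussian, Clayton and Gumbel copulas with positive density. The estimator $\hat c_n$ uses neither $\mathbf s$ nor $L$.

**Theorem 1.** *Assume ($\mathcal S$). There is $M<\infty$ such that the following bounds hold for all large $n$, uniformly over $S\ge S_0$, $\mathbf s\in\Theta$ and the distributions in $\mathcal P(\mathbf s)$.*

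*(i) With $\tau=\log n$, so that $\lambda=\log n+(\log n)^m/S$,*

$$\mathbf E\{\hat c_n-c(\mathbf u)\}^2\le M\rho(\mathbf s,\lambda)^2.$$

*(ii) With $\tau=\log\log n$, so that $\lambda=\log\log n+(\log n)^m/S$, and for all $x>0$,*

$$\mathbf P\{|\hat c_n-c(\mathbf u)|>x\rho(\mathbf s,\lambda)\}\le Mx^{-2}+3(\log n)^{-2}.$$

The horizon $n$ need not be known in advance. Run the procedure afresh on each block $2^i<t\le2^{i+1}$, and use one more register to keep the last completed estimate. That estimate is based on at least a quarter of the data, so only the constants change.

**Theorem 2.** *Let $\Theta\subset(0,\infty)^m$ be compact with non-empty interior. There is $\kappa>0$ such that, for all large $n$ and all $S\ge1$, every $S$-register estimator $\tilde c_n$ satisfies the following bounds.*

*(i) With $\lambda=\log n+(\log n)^m/S$,*

$$\sup_{\mathbf s\in\Theta}\ \sup_{\mathcal P(\mathbf s)}\ \rho(\mathbf s,\lambda)^{-2}\,\mathbf E\{\tilde c_n-c(\mathbf u)\}^2\ge\kappa.$$

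*(ii) With $\lambda=\log\log n+(\log n)^m/S$,*

$$\sup_{\mathbf s\in\Theta}\ \sup_{\mathcal P(\mathbf s)}\ \mathbf P\{|\tilde c_n-c(\mathbf u)|\ge\kappa\rho(\mathbf s,\lambda)\}\ge1/4.$$

*Both bounds remain true if the marginals are known to be uniform.*

Since $\Theta$ is arbitrary in Theorem 2, the rates of Theorem 1 cannot be improved on any open set of smoothness vectors. Table 1 summarizes the two theorems.

**Table 1.** Order of the optimal price of adaptation $\lambda$ under ($\mathcal S$), for $S\ge S_0$.

| Criterion | Bounded $S$ | Unrestricted $S$ | Least order of $S$ giving the unrestricted rate |
|---|---|---|---|
| Mean square | $(\log n)^m$ | $\log n$ | $(\log n)^{m-1}$ |
| Probability | $(\log n)^m$ | $\log\log n$ | $(\log n)^m/\log\log n$ |

For $m=1$, constant memory and constant work per observation attain Lepski's rate. For $m\ge2$, every constant-memory estimator loses an unbounded factor. The memory needed to avoid this loss in mean square is of order $(\log n)^m$ bits, that is, a bounded number of bits per candidate bandwidth vector.

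## 4. Discussion

The lower bound needs no unknown marginals, and the upper bound needs only continuous ones. The cost in (1.1) is therefore due to bandwidth selection alone. In particular, Theorem 2 also applies to the recursive estimation of an ordinary density in dimension $d\ge2$.

Our results are asymptotic and concern one interior point. We have not optimized the constants or run simulations, and a practical version would need a less conservative choice of $k_*$ and $A_0$. The restriction $s_a\ge1/2$ for $m\ge2$ is used only to make the error in locating the marginal quantiles negligible. We leave open the rate without this restriction, the sharp constants, and the effect of allowing several passes over the data.

## Appendix A. Proof of Theorem 1

The procedure only compares observations, so we may assume that the marginals are uniform. Throughout, $n$ is large. The constants $\gamma_i>0$ depend only on $d$ and $r$. Those hidden in $\lesssim$ and $O(\cdot)$ may also depend on $\mathbf u,\mathcal U,L$ and $\Theta$.

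*Step I* controls the searches and derives a deviation bound. *Step II* analyses Stage 2, *Step III* proves an oracle inequality, and *Step IV* evaluates it under ($\mathcal D$).

**Lemma 1.** *Let $n^{-2}\le\delta\le v$ and $x_0+v+\delta\le1$, where the anchor $-\infty$ is read as $0$. With probability at least $1-n^{-4}$, the search returns a point $x$ with $|x-x_0-v|\le\delta$ after $O(v\delta^{-2}\ell^2)$ observations.*

*Proof.* In a given round put $p=x-x_0$. If $p\le2v$, Bernstein's inequality gives $|\hat p-p|\le\delta/4$ with probability at least $1-2n^{-5}$. If $p>2v$, comparison with $p=2v$ gives $\hat p>v+\delta/2$ with the same probability.

As long as these events occur, any returned point has the stated accuracy, and the bracket contains $(x_0+v-\delta/4,\,x_0+v+\delta/4)$. The bracket then has length at least $\delta/2$, so a wait exceeds $\lceil10\ell/\delta\rceil$ with probability at most $n^{-5}$. With conditional probability $1/2$, the point $x$ falls in the middle half of the bracket. In that case the search stops or the bracket shrinks by a factor $3/4$. The latter can happen only $O(\ell)$ times. By Hoeffding's inequality, $O(\ell)$ rounds therefore suffice outside an event of probability $n^{-5}$. A union bound over these rounds ends the proof. □

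**Step I.** By Lemma 1, a search for the centre needs $O(n/\ell^2)$ observations. Since $d\ge2$, we have $|\mathbf k|\ge k_{g(j)}+k_*$. A search for a node thus needs

$$O\big(n2^{k_{g(j)}-|\mathbf k|}\ell^2\big)=O(n/\ell^{m+3})=o(n_1)$$

observations. There are $O(\ell^m)$ searches. Modify the procedure by giving it the exact target whenever a search is late or inaccurate. The original and modified procedures agree outside an event of probability $O(n^{-3})$, and we study the modified one.

Let $\tilde{\mathbf u}$ be the centre, so that $|\tilde u_j-u_j|\le\delta_0$, and put

$$D_{\mathbf k}\equiv\int\Delta_{\mathbf k}(\mathbf v-\tilde{\mathbf u})\,c(\mathbf v)\,d\mathbf v.$$

All the cells lie within $o(1)$ of $\mathbf u$. Each differs from its ideal position by a set of volume $O(\lambda^{-1/2}\zeta_{\mathbf k}2^{-|\mathbf k|})$. Hence, given the nodes,

$$|Z_{\mathbf k}|\le\gamma_12^{|\mathbf k|},\qquad|\mathbf EZ_{\mathbf k}-D_{\mathbf k}|\lesssim\lambda^{-1/2}\zeta_{\mathbf k}.$$

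For $\mathbf k=(k_*,\dots,k_*)$, the variable $Z_{\mathbf k}$ is bounded by a power of $\ell$ and has mean $c(\mathbf u)+o(1)$. Hoeffding's inequality gives $|\hat D-c(\mathbf u)|\le1/2$ outside an event of probability $n^{-3}$. We condition on an outcome of Stage 1 for which this holds. Then $\Lambda\le L+4$, and $c\le\Lambda$ on all the cells, so that $\mathbf EZ_{\mathbf k}^2\le\gamma_2\Lambda2^{|\mathbf k|}$.

Let $\mathbf k\in\mathcal L$, and let $\bar Z$ be the mean of $Z_{\mathbf k}$ over $N'$ fresh observations. Since $\lambda\to\infty$, its bias is at most $\zeta_{\mathbf k}/2$. As $\zeta_{\mathbf k}\le1$, Bernstein's inequality yields, conditionally on the past,

$$\mathbf P\big(|\bar Z-D_{\mathbf k}|\ge y\zeta_{\mathbf k}\big)\le2\exp\Big(-\frac{\gamma_3\,y\,\lambda N'}{\Lambda n}\Big),\qquad y\ge1. \tag{A.1}$$

Finally, $\#\mathcal L\le(2\ell)^m$, and a layer has at most $(2\ell)^{m-1}$ elements. Using $1\le\tau\le\ell$, we obtain

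$$J_1\le\gamma_4\lambda,\qquad\tau J_2\le\gamma_4\lambda. \tag{A.2}$$

**Step II.** Let $\nu^\circ$ be the largest $|\mathbf k|$ over the indices $\mathbf k\in\mathcal L$ with $|D_{\mathbf k}|>A\zeta_{\mathbf k}$, and put $\nu^\circ=0$ if there is none. The indices with $|\mathbf k|>\nu^\circ$ come first in every lane. For such an index, let $B_{\mathbf k}$ be the number of blocks that its test would use if Stage 2 had no time limit.

By (A.2), $\lambda N/n$ is bounded below. Applying (A.1) with $y=A$ gives, conditionally on the past,

$$\mathbf P(B_{\mathbf k}>b)\le2e^{-\gamma_5A_0b},\qquad b=1,2,\dots.$$

If $A_0$ is large, then $\mathbf E\exp\{\gamma_5A_0(B_{\mathbf k}-1)/2\}\le2$, again conditionally on the past. In a given lane, the sum of $B_{\mathbf k}-1$ over these indices therefore exceeds $\lambda$ with probability at most $2^{J_1}e^{-\gamma_5A_0\lambda/2}$. When it does not, the lane clears all of them within

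$$(J_1+\lambda)N+J_1n_1\le n/8+o(n)$$

observations, which is before the stage ends. There are at most $2^me^{m\tau}$ lanes. By (A.2), for $A_0$ large,

$$\mathbf P(\text{some index with }|\mathbf k|>\nu^\circ\text{ is not cleared})\le e^{-2\tau}. \tag{A.3}$$

Next suppose that $|D_{\mathbf k}|=y\zeta_{\mathbf k}$ with $y\ge4A$. Clearing $\mathbf k$ requires $|\bar Z-D_{\mathbf k}|\ge y\zeta_{\mathbf k}/2$ after some number of blocks. Summing (A.1) over this number bounds the probability of clearing by $4e^{-\gamma_6y/\Lambda}$. The function $y\mapsto ye^{-\gamma_6y/(2\Lambda)}$ is bounded, so for every $\mathbf k\in\mathcal L$,

$$\big\|D_{\mathbf k}\mathbf 1(\mathbf k\text{ is cleared})\big\|_{L^2}\lesssim\min(|D_{\mathbf k}|,\zeta_{\mathbf k}). \tag{A.4}$$

**Step III.** Condition on Stage 2, and consider an index in the layer $\hat\nu-i$. By (A.2), $\lambda N_i/n\ge\gamma_7\tau(1+i)^{-2}$. Apply (A.1) with $y=A(1+i)^2$ and take a union bound over $\mathcal L$. For $A_0$ large, outside an event of probability $e^{-2\tau}$, every mean computed in Stage 3 satisfies

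$$|\bar Z-D_{\mathbf k}|\le A(1+i)^2\zeta_{\mathbf k}.$$

If such a mean is added to the total, then $|D_{\mathbf k}|>A(1+i)^2\zeta_{\mathbf k}$. If it is not, then $|D_{\mathbf k}|\le3A(1+i)^2\zeta_{\mathbf k}$. In both cases the contribution of $\mathbf k$ differs from $D_{\mathbf k}$ by at most $3\min\{|D_{\mathbf k}|,A(1+i)^2\zeta_{\mathbf k}\}$.

We now expand $c(\tilde{\mathbf u})$. Apply Taylor's formula to one coordinate at a time. It shows that smoothing the variables of group $a$ with $K_k$ changes $c$ by $O(2^{-ks_a})$, uniformly in the other variables. The remaining factors of $\Delta_{\mathbf k}$ have bounded $L^1$ norms. Thus

$$|D_{\mathbf k}|\lesssim1,\qquad\text{and}\qquad|D_{\mathbf k}|\lesssim2^{-k_as_a}\ \text{ whenever }k_a>k_*. \tag{A.5}$$

The series $\sum_{\mathbf k}D_{\mathbf k}$ therefore converges absolutely. Its partial sum over $\{k_*,\dots,k\}^m$ telescopes to $\int\prod_jK_k(v_j-\tilde u_j)\,c(\mathbf v)\,d\mathbf v$, so its sum is $c(\tilde{\mathbf u})$.

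An index not treated in Stage 3 either was cleared or lies outside $\mathcal L$. In the second case $\zeta_{\mathbf k}>1$, and (A.5) gives $|D_{\mathbf k}|\lesssim\min(|D_{\mathbf k}|,\zeta_{\mathbf k})$. Truncation to $[0,\Lambda]$ does not increase the error, and rounding contributes $O(n^{-1})$.

Let $\Omega$ be the event on which none of the exceptional events above occurs. Its probability is at least $1-3e^{-2\tau}$, and $\hat\nu\le\nu^\circ$ on $\Omega$ whenever $\hat\nu$ is defined. Minkowski's inequality and (A.4) give, conditionally on Stage 1,

$$\big\|\{\hat c_n-c(\tilde{\mathbf u})\}\mathbf 1_\Omega\big\|_{L^2}\lesssim n^{-1}+\sum_{\mathbf k}\min\Big[|D_{\mathbf k}|,\ \{1+(\nu^\circ-|\mathbf k|)_+\}^2\zeta_{\mathbf k}\Big]. \tag{A.6}$$

**Step IV.** Write $\rho=\rho(\mathbf s,\lambda)$ and let $\underline s$ be the smallest coordinate of any point of $\Theta$. Put $k_a^\circ=s_a^{-1}\log_2(1/\rho)$, which exceeds $k_*$. For an index $\mathbf k$, put $z_a=k_a-k_a^\circ$ and $\bar z=\sum_jz_{g(j)}$. The definition of $\rho$ and (A.5) give

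$$\zeta_{\mathbf k}=\rho\,2^{\bar z/2},\qquad\text{and}\qquad|D_{\mathbf k}|\lesssim\rho\,2^{-\underline s\max_az_a}\ \text{ if }\max_az_a>0.$$

In particular, $|D_{\mathbf k}|>A\zeta_{\mathbf k}$ forces $\bar z\le O(1)$. Hence $(\nu^\circ-|\mathbf k|)_+\lesssim1+\|\mathbf z\|$, where $\|\mathbf z\|=\max_a|z_a|$.

Now either $\max_az_a\ge\|\mathbf z\|/(2d)$, or $\bar z\le-\|\mathbf z\|/2$. The general term of (A.6) is consequently at most a constant times

$$\rho\,(1+\|\mathbf z\|)^2\,2^{-\|\mathbf z\|\min\{\underline s/(2d),\,1/4\}}.$$

Since $\mathbf z$ ranges over part of a translate of $\mathbb Z^m$, the right-hand side of (A.6) is $O(\rho)$.

It remains to replace $\tilde{\mathbf u}$ by $\mathbf u$. By ($\mathcal D$), $|c(\tilde{\mathbf u})-c(\mathbf u)|\le L\sum_j\delta_0^{\,s_{g(j)}\wedge1}$. Condition ($\mathcal S$) implies

$$\beta(\mathbf s)^{-1}\ge\frac{2}{s_{g(j)}\wedge1}+\frac1r\qquad\text{for every }j.$$

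This is clear if $s_{g(j)}\ge1$. Otherwise it follows from $d\ge2$ when $m=1$, and from $s_{g(j)}^{-1}\le2$ when $m\ge2$. The centring error is thus $O(\rho)$, and

$$\mathbf E\big[\{\hat c_n-c(\mathbf u)\}^2\mathbf 1_\Omega\big]\lesssim\rho^2.$$

Part (ii) follows by Markov's inequality. For part (i), note that $\mathbf P(\Omega^c)\le3n^{-2}$ and that $\hat c_n$ is always bounded by a power of $\ell$. □

## Appendix B. Proof of Theorem 2

*Step I* proves a bound for general finite-state recursions. *Step II* constructs the alternatives, and *Step III* applies the bound to them. Entropies are in nats and $\|\cdot\|$ is now the Euclidean norm.

**Step I.** The essential feature of the next lemma is the factor $\ell$ in the denominator.

**Lemma 2.** *Fix $\eta\in(0,1/4)$ and $M<\infty$. Under $\mathbf P_0$, let $V_1,\dots,V_n$ be i.i.d. with finitely many values. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_p)^\top$ be such that $\boldsymbol\phi(V_1)$ is centred, has covariance matrix at most the identity, and satisfies $\|\boldsymbol\phi\|^2\le R^2\equiv n^{1-4\eta}\ell^M$. Under $\mathbf P_a$, let the $V_t$ be i.i.d. with density $1+\epsilon\phi_a\ge0$ relative to their law under $\mathbf P_0$.*

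*Let $Y_0$ be constant and $Y_t=f_t(Y_{t-1},V_t)$, where each $Y_t$ takes at most $e^b$ values. If $b\le\ell^M$ and $n\epsilon^2\le\ell^M$, then every event $\mathcal E$ determined by $Y_n$ satisfies*

$$\frac1p\sum_{a=1}^p\mathbf P_a(\mathcal E)\ge\frac12\mathbf P_0(\mathcal E)-\frac{240}{\eta}\,\frac{n\epsilon^2b}{p\,\ell}-o(1),$$

*where the $o(1)$ term depends only on $n$, $\eta$ and $M$.*

*Proof.* Expectations and entropies are taken under $\mathbf P_0$. For a time interval $I$, put $\mathbf T_I=\sum_{t\in I}\boldsymbol\phi(V_t)$.

*(a) A time scale that retains little information.* Let $w$ range over the powers of two in $[n^{1-3\eta},n^{1-2\eta}]$. There are at least $\eta\ell$ of them. For $2w\le t\le n$, put

$$\iota_w(t)\equiv H(Y_t\mid Y_{t-2w})-H(Y_t\mid Y_{t-w}),$$

which is non-negative because $(Y_t)$ is a Markov chain. For fixed $t$, the sum of these quantities over $w$ telescopes and is at most $H(Y_t)\le b$. Averaging over $t$, we find a scale $w$, and then a residue $t_0\in[0,w)$, such that

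$$\sum_{t\equiv t_0\ (\mathrm{mod}\ w)}\iota_w(t)\le\frac{nb}{w\eta\ell}. \tag{B.1}$$

*(b) From information to conditional means.* Let $I=(t-2w,t-w]$ and

$$\boldsymbol\mu_t\equiv\mathbf E(\mathbf T_I\mid Y_{t-2w},Y_t).$$

Let $G$ be the Kullback–Leibler divergence of the conditional law of $(V_i)_{i\in I}$ given $(Y_{t-2w},Y_t)$ from its unconditional law. These variables are independent of $Y_{t-2w}$, and they influence $Y_t$ only through $Y_{t-w}$. Therefore $\mathbf EG=\iota_w(t)$.

Also $G\le-\log\pi$, where $\pi$ is the conditional probability of the realized value of $Y_t$ given $Y_{t-2w}$. Since $\mathbf P_0(-\log\pi>b+x)\le e^{-x}$, we have $\mathbf EG^2\le2b^2+4$.

For a unit vector $\mathbf e$ and $0<\theta\le1/R$, we have $\log\mathbf E\exp(\theta\mathbf e^\top\mathbf T_I)\le w\theta^2$. The variational formula for the divergence then gives $\theta\|\boldsymbol\mu_t\|\le G+w\theta^2$. Taking $\theta=\min\{1/R,(G/w)^{1/2}\}$ yields $\|\boldsymbol\mu_t\|^2\le4wG+4R^2G^2$. Thus, for large $n$,

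$$\mathbf E\|\boldsymbol\mu_t\|^2\le4w\,\iota_w(t)+wn^{-\eta/2}. \tag{B.2}$$

*(c) Longer blocks.* Let $W$ be the power of two in $[n^{1-\eta},2n^{1-\eta})$. Cut $(0,n]$ at the times $t_0,t_0+W,t_0+2W,\dots$. All the resulting blocks have length $W$, except at most two shorter ones. For a block $Q$, let $\mathcal G_Q$ be generated by the states at its two ends.

Divide a full block $Q$ into intervals of length $w$. Split $\mathbf T_Q$ into three sums, over the odd intervals, the even intervals other than the last, and the last interval.

For the first sum, enlarge $\mathcal G_Q$ by the states at the starting times of all the odd intervals. By the Markov property, the conditional expectation of the sum becomes a sum of variables $\boldsymbol\mu_t$ over disjoint periods $(t-2w,t]$. These are orthogonal, since each is centred given the past at time $t-2w$. The second sum is treated in the same way, using the starting times of all the even intervals. The third has second moment at most $pw$.

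Conditional expectation is a contraction in $L^2$, and each $t$ is used at most once. So (B.1) and (B.2) give

$$\sum_{Q\text{ full}}\mathbf E\big\|\mathbf E(\mathbf T_Q\mid\mathcal G_Q)\big\|^2\le\frac{12nb}{\eta\ell}+3n^{1-\eta/2}+3pn^{1-\eta}. \tag{B.3}$$

*(d) Likelihood ratios.* Put

$$\Pi_{Q,a}\equiv\prod_{t\in Q}\{1+\epsilon\phi_a(V_t)\},\qquad\Gamma_{Q,a}\equiv\mathbf E(\Pi_{Q,a}\mid\mathcal G_Q).$$

The states at the ends of the blocks form a Markov chain. Its likelihood ratio under $\mathbf P_a$ is $\prod_Q\Gamma_{Q,a}$, and the variables $\Gamma_{Q,a}-1$ are martingale differences under $\mathbf P_0$.

Let $\xi=W\epsilon^2\le2n^{-\eta}\ell^M$, and let $T_{Q,a}$ be the $a$th coordinate of $\mathbf T_Q$. Expanding the product gives

$$\mathbf E(\Pi_{Q,a}-1-\epsilon T_{Q,a})^2\le e^\xi-1-\xi\le\xi^2,\qquad\mathbf E(\Pi_{Q,a}-1)^2\le2\xi.$$

Use the first bound for the full blocks and the second for the two shorter ones. With $\chi_a\equiv\sum_Q\mathbf E(\Gamma_{Q,a}-1)^2$, inequality (B.3) gives

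$$\frac1p\sum_a\chi_a\le\frac{24n\epsilon^2b}{\eta p\ell}+12n\epsilon^2n^{-\eta/2}+2n\epsilon^2\xi+4\xi=\frac{24n\epsilon^2b}{\eta p\ell}+o(1).$$

By the Markov and Chebyshev inequalities, outside an event of $\mathbf P_0$-probability $20\chi_a$,

$$\sum_Q(\Gamma_{Q,a}-1)^2\le\frac14\qquad\text{and}\qquad\Big|\sum_Q(\Gamma_{Q,a}-1)\Big|\le\frac14.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the likelihood ratio is then at least $e^{-1/2}>1/2$. Hence $\mathbf P_a(\mathcal E)\ge\{\mathbf P_0(\mathcal E)-20\chi_a\}/2$. Averaging over $a$ proves the lemma. □

**Step II.** Put $\tau=\ell$ for part (i) and $\tau=\log\ell$ for part (ii), so that $\lambda=\tau+\ell^m/S$. The function $\beta$ is strictly increasing in each coordinate. We can therefore choose $\mathbf s^\circ\in\Theta$, a non-empty open set $O\subset\Theta$ and $\eta>0$ such that

$$2\eta\le\beta(\mathbf s)\le\beta(\mathbf s^\circ)-2\eta\qquad\text{for }\mathbf s\in O.$$

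The map $\mathbf s\mapsto(\beta(\mathbf s)/s_a)_{a\le m}$ is a homeomorphism of $(0,\infty)^m$ onto the open set $\{\mathbf y>0:\sum_jy_{g(j)}<1\}$. Hence there are $p\asymp\ell^m$ integer vectors $\mathbf k$ of the form

$$k_a=\log_2(n/\lambda)\,\beta(\mathbf s)/s_a,\qquad\mathbf s=\mathbf s(\mathbf k)\in O.$$

For these vectors, with $|\mathbf k|$ and $\zeta_{\mathbf k}$ as in Section 2,

$$\zeta_{\mathbf k}=\rho(\mathbf s(\mathbf k),\lambda)=2^{-k_as_a(\mathbf k)}\ \text{ for all }a,\qquad2^{|\mathbf k|}\le n^{1-4\eta}.$$

Let $\psi$ be infinitely differentiable, supported in $[-1,1]$, equal to one on $[-1/2,1/2]$, and of integral zero. Define

$$\phi_{\mathbf k}(\mathbf v)\equiv\|\psi\|_{L^2}^{-d}\,2^{|\mathbf k|/2}\prod_{j=1}^d\psi\{2^{k_{g(j)}}(v_j-u_j)\},\qquad c_{\mathbf k}\equiv1+\epsilon\phi_{\mathbf k},$$

where $\epsilon\equiv\kappa_1(\lambda/n)^{1/2}$ and $\kappa_1>0$ is a small constant. The functions $\phi_{\mathbf k}$ are centred and orthonormal on $[0,1]^d$, because $\int\psi(x)\psi(2^ix)\,dx=0$ for $i\ge1$.

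For large $n$, each $c_{\mathbf k}$ is positive. It has uniform marginals because $\int\psi=0$ and $d\ge2$. Its perturbation has amplitude $O(\kappa_1\zeta_{\mathbf k})$ and width $2^{-k_{g(j)}}$ on axis $j$. It therefore satisfies ($\mathcal D$) with smoothness $\mathbf s(\mathbf k)$ if $\kappa_1$ is small. Denote the law of a sample from $c_{\mathbf k}$ by $\mathbf P_{\mathbf k}$, and that of a sample from $c\equiv1$ by $\mathbf P_0$. The uniform distribution belongs to $\mathcal P(\mathbf s^\circ)$.

We have $c_{\mathbf k}(\mathbf u)-1=2\kappa_2\zeta_{\mathbf k}$, where $\kappa_2=\kappa_1\|\psi\|_{L^2}^{-d}/2$. Consider the event

$$\mathcal E\equiv\Big\{|\tilde c_n-1|\le\kappa_2\min_{\mathbf k}\zeta_{\mathbf k}\Big\}.$$

On $\mathcal E$, the error under $\mathbf P_{\mathbf k}$ is at least $\kappa_2\rho(\mathbf s(\mathbf k),\lambda)$. On $\mathcal E^c$, the error under $\mathbf P_0$ is at least $n^\eta\rho(\mathbf s^\circ,\lambda)$ for large $n$.

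**Step III.** We distinguish two cases.

*Case 1: $\ell^m/S\ge\tau$.* Write $X_{t,j}=n^{-3}(V_{t,j}+\omega_{t,j})$, with $V_{t,j}$ an integer and $\omega_{t,j}\in[0,1)$. Replace each $\phi_{\mathbf k}$ by its averages over the cubes of side $n^{-3}$ of this grid. Since $c_{\mathbf k}$ has Lipschitz constant $O(n)$, this changes the law of the sample by $O(n^{-1})$ in total variation. The averaged functions are centred, their covariance matrix is at most the identity, and their bounds are no larger than before.

Under $\mathbf P_0$ and all the modified laws, the $\omega_{t,j}$ are uniform and independent of the $V_t$. Condition on all of them and on the seed. A stored coordinate is then determined by its time $t$, its axis $j$ and the integer $V_{t,j}$. Each register thus has at most $(d+3)n^4$ possible descriptions. The estimator becomes a deterministic recursion driven by the $V_t$, with $b\lesssim S\ell$.

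In the present case $\lambda\le2\ell^m/S$, so both $b$ and $n\epsilon^2$ are bounded by powers of $\ell$, and

$$\frac{n\epsilon^2b}{p\,\ell}\lesssim\frac{\kappa_1^2\lambda S}{\ell^m}\le2\kappa_1^2.$$

Apply Lemma 2 and remove the conditioning. For $\kappa_1$ small and $n$ large,

$$\frac1p\sum_{\mathbf k}\mathbf P_{\mathbf k}(\mathcal E)\ge\frac12\mathbf P_0(\mathcal E)-\frac18.$$

So either $\mathbf P_0(\mathcal E^c)\ge1/4$, or $\mathbf P_{\mathbf k}(\mathcal E)\ge1/4$ for some $\mathbf k$. This proves both parts in Case 1.

*Case 2: $\ell^m/S<\tau$.* Here $n\epsilon^2\le2\kappa_1^2\tau$, and the classical arguments apply without any constraint on memory.

For part (ii), orthonormality shows that the $\chi^2$ divergence of $p^{-1}\sum_{\mathbf k}\mathbf P_{\mathbf k}$ from $\mathbf P_0$ is

$$\{(1+\epsilon^2)^n-1\}/p\le\ell^{2\kappa_1^2}/p,$$

which tends to zero for small $\kappa_1$. Hence $p^{-1}\sum_{\mathbf k}\mathbf P_{\mathbf k}(\mathcal E)\ge\mathbf P_0(\mathcal E)-o(1)$, and the same dichotomy holds.

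For part (i), if $\mathbf P_0(\mathcal E^c)\ge n^{-\eta}$, the normalized risk at $\mathbf s^\circ$ is at least $n^\eta$. Otherwise the Cauchy–Schwarz inequality gives, for every $\mathbf k$,

$$\mathbf P_{\mathbf k}(\mathcal E^c)\le\{\mathbf P_0(\mathcal E^c)(1+\epsilon^2)^n\}^{1/2}\le n^{\kappa_1^2-\eta/2}.$$

This tends to zero if $\kappa_1^2<\eta/2$. The normalized risk at $\mathbf s(\mathbf k)$ is then at least $\kappa_2^2/2$ for large $n$. □
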